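\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{propo}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}

\title{A direct proof of the limit and stability theorems\\ for free compressions of $R$-diagonal variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kargin proved that the Brown measures of rescaled free compressions of an $R$-diagonal variable with unit second moment converge to the uniform law on the unit disc. He also classified the stable Brown measures of $R$-diagonal variables with a finite $\log^+$ moment. We give short proofs of both theorems under the same hypotheses. One factorization of the Fuglede--Kadison determinant yields the Brown measure of every free compression of such a variable, bounded or not. The proofs use no $S$-transforms or subordination, and they do not assume the Haagerup--Larsen--Schultz formula, which comes out as a special case.
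\end{abstract}

\section{Introduction}

This note concerns the Brown measure of the corner that a free projection cuts out of an $R$-diagonal random variable. Campbell, O'Rourke and Renfrew \cite{cor} computed it for bounded variables, and Kargin \cite{kargin} treated unbounded ones. The matrix prototype is a truncated Haar unitary, whose eigenvalues were studied by \.Zyczkowski and Sommers \cite{zs}. Our aim is to prove Kargin's theorems directly from the definition of freeness and the general properties of the Brown measure.

Let $\cA^\Delta$ be the algebra of operators $x$ affiliated with a tracial von Neumann algebra $(\cA,\varphi)$ for which $\varphi(\log^+|x|)<\infty$. For $s\ge1$, let $\pi_s(x)$ denote $PxP$, where $P$ is a projection of trace $1/s$ that is free from $x$. We regard $\pi_s(x)$ as affiliated with $P\cA P$, equipped with the trace $s\varphi$. The first theorem is the following.

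\begin{theo}[{\cite[Theorem 1.1]{kargin}}]\label{theo_limit}
Let $x\in\cA^\Delta$ be $R$-diagonal with $\varphi(|x|^2)=1$. As $s\to\infty$, the Brown measure of $\sqrt s\,\pi_s(x)$ converges weakly to the uniform probability measure on the unit disc.
\end{theo}

The second theorem allows an infinite second moment. To state it we recall the definitions of \cite{kargin}.

\begin{defi}\label{defi_powers}
Let $\mu$ be the Brown measure of an $R$-diagonal $x\in\cA^\Delta$, and let $\nu$ be the symmetrized law of $|x|$. For $s\ge1$, take an $R$-diagonal $x_s$ such that $|x_s|$ has symmetrized law $\nu^{\boxplus s}$, and write $\mu^{\boxplus s}$ for its Brown measure. (Theorem \ref{theo_semigroup} confirms that this measure exists.) Call $\mu$ \emph{stable} if $\mu\neq\delta_0$ and $\mu^{\boxplus k}$ is a dilation of $\mu$ for every integer $k\ge1$. Here a \emph{dilation} is the image under $z\mapsto cz$ for some $c>0$.
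\end{defi}

For $\beta\ge0$, let $\mu_\beta$ be the rotation-invariant probability measure that gives mass $t$ to the disc $\{|z|^2<t(1-t)^{-\beta}\}$ for each $t\in(0,1)$.

\begin{theo}[{\cite[Theorem 1.5]{kargin}}]\label{theo_stable}
The Brown measure of an $R$-diagonal $x\in\cA^\Delta$ is stable if and only if it is a dilation of $\mu_\beta$ for some $\beta\ge0$. In that case $s^{(1-\beta)/2}\pi_s(x)$ has the same Brown measure as $x$ for all $s\ge1$.
\end{theo}

These stable laws go back to K\"osters and Tikhomirov \cite{kt}; see also \cite[Section 5.5]{cor}.

Both theorems follow from an exact formula. Let $M$ and $\Theta$ be independent and uniform on $(0,1)$ and $(0,2\pi)$. We say that a measure on $\C$ has \emph{profile} $Q$ if $Q:(0,1)\to[0,\infty)$ is continuous and non-increasing, and the measure is the law of $\sqrt{Q(M)}\,e^{i\Theta}$. A profile is a reversed quantile function of $|z|^2$, so the measure determines it. For example, $\mu_\beta$ has profile $(1-m)m^{-\beta}$.

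For an affiliated operator $x\ne0$, let $\kappa\in(0,1]$ be the trace of the support projection of $|x|$. The function
\[
\Psi_x(a)=\varphi\Big(\frac{a^2|x|^2}{1+a^2|x|^2}\Big),\qquad a>0,
\]
increases from $0$ to $\kappa$. Define $q$ on $(0,1)$ by
\begin{equation}\label{eq_q}
q(m)=\frac{m}{(1-m)\,a^2}\quad\text{if } m=\Psi_x(a),\qquad\qquad q(m)=0\quad\text{if }m\ge\kappa .
\end{equation}

\begin{theo}\label{theo_formula}
Let $x\in\cA^\Delta$ be nonzero and $R$-diagonal, and let $s\ge1$. The Brown measure of $s\pi_s(x)$ has profile
\begin{equation}\label{eq_qs}
q_s(m)=s\,\frac{1-m}{1-m/s}\;q\Big(\frac ms\Big).
\end{equation}
In particular, the Brown measure of $x$ has profile $q$.
\end{theo}

\begin{theo}\label{theo_semigroup}
Under the same assumptions, $\varphi(\log^+|x_s|)<\infty$ and $\mu^{\boxplus s}$ also has profile $q_s$. Hence $\mu^{\boxplus s}$ is the Brown measure of $s\pi_s(x)$.
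\end{theo}

These two statements are known as well. In the usual notation $1/q(m)=S_{|x|^2}(-m)$ for $m<\kappa$. Thus the case $s=1$ is the formula of Haagerup and Larsen \cite{hl} and Haagerup and Schultz \cite{hs}. The general case amounts to \cite[Theorems 1.6 and 1.7]{kargin}, and for bounded $x$ it is due to \cite{cor}.

The proof in \cite{kargin} takes the Haagerup--Larsen--Schultz formula as an input. It combines that formula with fractional convolution powers \cite{bb}, the compression theorem of \cite{ns} extended to unbounded variables, the $S$-transform of symmetric measures \cite{apa} and its relation to the $R$-transform, and the multiplicativity of the $S$-transform \cite{bv}. One can shorten this route by viewing compression as multiplication by a free projection; compare the multiplicative viewpoint of Hall, Ho, Jalowy and Kabluchko \cite[Section 6]{hhjk}. That still leaves the work to the multiplicativity theorem and to the Haagerup--Larsen--Schultz formula. For unbounded operators, the proofs of the latter in \cite{hs,zhong} pass through free additive convolution, a regularized determinant, and boundary limits of a subordination function.

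Our proof of Theorem \ref{theo_limit} uses none of these results. The matrices
\[
X=a\begin{pmatrix}0&x\\x^*&0\end{pmatrix},\qquad Y=b\begin{pmatrix}0&P\\P&0\end{pmatrix}
\]
are free. We choose $a,b>0$ so that $(1-iX)^{-1}$ and $(1-iY)^{-1}$ have the same trace $t$. Then $1-t-tXY$ is a constant times a product of three factors: $1-iX$, an operator of determinant one, and $1-iY$. This gives the logarithmic potential of $\pi_s(x)$ exactly, and one differentiation gives \eqref{eq_qs}. Theorems \ref{theo_stable} and \ref{theo_semigroup} mention free convolution powers, and their proofs need in addition only the defining relation $R_{\nu^{\boxplus s}}=sR_\nu$.

The factorization technique is not ours. Identities for centered resolvents come from Haagerup \cite{haagerup}; see also Lehner \cite{lehner}. For bounded $x$ and $s=1$, our determinant computation is in essence the original one of Haagerup and Larsen \cite[Section 4]{hl}, who represent $x$ as a product of two free even elements. We observe that the projection can be built into the second even element, and that freeness is only ever applied to bounded resolvents. The same computation therefore handles both the compression and the unboundedness.

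Section \ref{section_prelim} fixes notation and lists the background facts. Section \ref{section_proofs} contains the proofs.

\section{Preliminaries and Notation}\label{section_prelim}

\subsubsection*{Basic notions}
Throughout, $\varphi$ is a faithful normal tracial state on a von Neumann algebra $\cA$, and $\|T\|_2^2=\varphi(T^*T)$. Sums and products are taken in the $*$-algebra of closed, densely defined operators affiliated with $\cA$. A bounded element is \emph{centered} if its trace is zero. Subalgebras are \emph{free} if a product of centered elements from them is centered whenever neighboring factors come from different subalgebras. Operators are free if the von Neumann algebras they generate are free. The joint $*$-distribution of a free family is determined by the individual $*$-distributions.

A self-adjoint operator is \emph{even} if its law is symmetric. A \emph{Haar unitary} is a unitary whose nonzero powers are all centered. An operator $x$ is \emph{$R$-diagonal} if it has the $*$-distribution of $uh$, where $u$ is a Haar unitary free from $h\ge0$. In that case $e^{i\theta}x$ has the same $*$-distribution as $x$.

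\subsubsection*{Determinant and Brown measure}
The Fuglede--Kadison determinant of $T\in\cA^\Delta$ is $\Delta(T)=\exp\varphi(\log|T|)$. We use three general facts, none of which involves freeness.
\begin{itemize}
\item[(B1)] $\cA^\Delta$ is a $*$-algebra on which $\Delta(ST)=\Delta(S)\Delta(T)$ and $\Delta(T^*)=\Delta(T)$ \cite[Lemma 2.4, Propositions 2.5 and 2.6]{hs}.
\item[(B2)] The \emph{Brown measure} $\mu_T$ of $T\in\cA^\Delta$ is the unique probability measure on $\C$ that integrates $\log^+|z|$ and satisfies $\log\Delta(\lambda-T)=\int\log|\lambda-z|\,d\mu_T(z)$ for all $\lambda\in\C$ \cite[Theorem 2.7]{hs}.
\item[(B3)] If $T$ is bounded and $n\ge1$, then $\int z^n\,d\mu_T=\varphi(T^n)$ and $\int|z|^{2n}\,d\mu_T\le\|T^n\|_2^2$ \cite{brown}; for the inequality see also \cite[Proposition 2.15 and Theorem 2.19]{hs}.
\end{itemize}

\subsubsection*{The function $q$}
The following calculus lemma is standard; compare \cite[Lemma 4.8]{hs} and \cite[Lemma 3.4]{zhong}.

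\begin{lemma}\label{lemma_q}
Let $x\ne0$ and $h=|x|$. The function $q$ is continuous and non-increasing on $(0,1)$, and $q(0+)=\varphi(h^2)\in(0,\infty]$. On $(0,\kappa)$ it is positive and real-analytic, with $q'<0$ unless $h$ is a scalar. If $h$ is a scalar, then $q\equiv h^2$.
\end{lemma}

\begin{proof}
The function $\Psi_x$ is real-analytic with positive derivative, and hence so is its inverse $a(m)$. If $\kappa<1$, then $a\to\infty$ and $q\to0$ as $m\uparrow\kappa$. With $w=a^{-2}$ we have
\[
q=\frac{1}{1-m}\,\varphi\Big(\frac{h^2}{1+a^2h^2}\Big)=\frac1{\varphi((w+h^2)^{-1})}-w,
\qquad
\frac{dq}{dw}=\frac{\varphi((w+h^2)^{-2})}{\varphi((w+h^2)^{-1})^2}-1 .
\]
The first expression gives $q(0+)$ by monotone convergence, and the second settles the scalar case. Otherwise $dq/dw>0$ by the Cauchy--Schwarz inequality, while $dw/dm<0$.
\end{proof}

\subsubsection*{Free convolution powers}
This paragraph is not needed for Theorems \ref{theo_limit} and \ref{theo_formula}. For a probability measure $\nu$ on $\R$, the Cauchy transform $G_\nu(z)=\int(z-\xi)^{-1}d\nu(\xi)$ is univalent in a truncated cone around the positive imaginary axis. There $R_\nu$ is defined by $R_\nu(G_\nu(z))=z-1/G_\nu(z)$, and it determines $\nu$ \cite[Section 5]{bv}. For $s\ge1$, the power $\nu^{\boxplus s}$ is the probability measure with $R$-transform $sR_\nu$. It exists by \cite{bv} for integer $s$, which is all that the definition of stability involves, and by \cite[Theorem 2.5]{bb} in general. By uniqueness, it is symmetric when $\nu$ is.

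\section{Proofs of Main Results}\label{section_proofs}

\subsection*{A determinant identity}

The first two lemmas follow the ideas of \cite{haagerup} and \cite[Section 4]{hl}. They hold in any tracial von Neumann algebra.

\begin{lemma}\label{lemma_one}
If $C$ and $D$ are bounded, free and centered, and $\|C\|_2=\|D\|_2=1$, then $\Delta(1+CD)=1$.
\end{lemma}

\begin{proof}
Let $T=CD$. By freeness, $\varphi(T^n)=0$ for $n\ge1$. In $\varphi((T^n)^*T^n)$ the middle factor $C^*C$ may be replaced by $1$, because its centered part contributes zero. The same then applies to $D^*D$, and so on, giving $\|T^n\|_2=1$. By (B3), $\mu_T$ is carried by the closed unit disc and $\int z^n\,d\mu_T=0$ for $n\geq 1$. Expanding the logarithm, we get
\[
\int\log|1+\rho z|\,d\mu_T(z)=0,\qquad 0<\rho<1.
\]
For $|z|\le1$, the quantity $|1+\rho z|^2/\rho=\rho^{-1}+\rho|z|^2+2\operatorname{Re}z$ decreases to $|1+z|^2$ as $\rho\uparrow1$. Monotone convergence gives $\int\log|1+z|\,d\mu_T=0$, which is the claim by (B2).
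\end{proof}

\begin{lemma}\label{lemma_factor}
Let $X,Y\in\cA^\Delta$ be free and even, with $\Psi_X(1)=\Psi_Y(1)=m\in(0,1)$. Then
\[
\Delta\Big(1-\frac{1-m}{m}\,XY\Big)=(1-m)\,\Delta(1+X^2)^{1/2}\,\Delta(1+Y^2)^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $t=1-m$, $A=(1-iX)^{-1}$ and $B=(1-iY)^{-1}$. Since $X$ is even,
\[
\varphi(A)=\varphi\big((1+X^2)^{-1}\big)=\varphi(A^*A)=t .
\]
So $A-t$ is bounded and centered, with $\|A-t\|_2^2=t-t^2=mt$, and the same holds for $B-t$. By Lemma \ref{lemma_one}, the operator
\[
W=mt+(A-t)(B-t)=t-tA-tB+AB
\]
has determinant $mt$. Moreover,
\[
(1-iX)\,W\,(1-iY)=t(1-iX)(1-iY)-t(1-iY)-t(1-iX)+1=m-tXY .
\]
Take determinants and divide by $m$.
\end{proof}

We shall apply this in $M_2(\cA)$ with its normalized trace. For an affiliated operator $T$, put
\[
\widehat T=\begin{pmatrix}0&T\\T^*&0\end{pmatrix}.
\]
Conjugation by $\diag(1,-1)$ shows that $\widehat T$ is even, and $\widehat T^{\,2}$ has the law of $|T|^2$. The next lemma is a form of the familiar link between $R$-diagonality and freeness of $2\times2$ matrices; compare \cite{nss}.

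\begin{lemma}\label{lemma_free}
If $x$ is $R$-diagonal and $P$ is a projection free from $x$, then $\widehat x$ and $\widehat P$ are free.
\end{lemma}

\begin{proof}
We may use any realization of the pair $(x,P)$. Take $u,v,h,P$ free, with $u,v$ Haar unitaries and $h$ distributed as $|x|$, and let
\[
x=v(uh)v^*=u_1hu_2^*,\qquad u_1=vu,\quad u_2=v.
\]
Since $u_1,u_2$ form a basis of the free group generated by $u,v$, every nonempty reduced word in $u_1,u_2$ is centered. These words lie in $W^*(u,v)$, which is free from $\cB=W^*(h,P)$. Also $\widehat x=U\widehat hU^*$ with $U=\diag(u_1,u_2)$.

Consider an alternating product, of length at least two, of factors $UC_jU^*$ and $D_j$, where the $C_j$ and $D_j$ are centered bounded Borel functions of $\widehat h$ and $\widehat P$ respectively. Each $C_j$ or $D_j$ commutes with $\widehat 1$. Its two diagonal entries are therefore equal, and hence centered. It follows that every entry of the product is a sum of terms
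\[
c_0\,g_1\,c_1\cdots g_n\,c_n,\qquad n\ge2,\quad c_j\in\cB,\quad g_j\in\{u_1^{\pm1},u_2^{\pm1}\},
\]
in which $c_j$ is centered whenever $g_jg_{j+1}=1$, because $c_j$ is then a diagonal entry. Split each $c_j$ into a scalar and a centered part, and expand. In every nonzero term, the letters $g_j$ that have become adjacent form reduced words. So each such term is an alternating product of centered elements of $\cB$ and $W^*(u,v)$, and its trace is zero.
\end{proof}

\subsection*{Proof of Theorem \ref{theo_formula}}

Write $h=|x|$, $p=1/s$ and $y=\pi_s(x)$. By (B1), $y$ has a Brown measure $\mu_y$. If $p=1$ and $h$ is a scalar, then $y$ is $h$ times a Haar unitary and $q\equiv h^2$, so the claim holds. We exclude this case from now on.

\smallskip\noindent\textbf{Step 1: the potential as a determinant.}
The pairs $(e^{i\theta}x,P)$ and $(x,P)$ have the same $*$-distribution, so $\mu_y$ is rotation-invariant. Averaging over circles gives, for $r>0$,
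\begin{equation}\label{eq_K}
K(r):=\int\log\Big|1-\frac zr\Big|\,d\mu_y=\int\log^+\frac{|z|}r\,d\mu_y=\int_r^\infty\mu_y(|z|>\rho)\,\frac{d\rho}{\rho}.
\end{equation}
By (B2) in the corner $P\cA P$, we have $pK(r)=\log\Delta(1-PxP/r)$, where the determinant is taken in $\cA$.

With $N=(1-P)xP/r$ we can write $1-xP/r=(1-PxP/r)(1-N)$. The unitary $2P-1$ conjugates $1-N$ to its inverse $1+N$, so $\Delta(1-N)=1$. Hence $pK(r)=\log\Delta(1-xP/r)$. The same holds with $x^*$ in place of $x$, since $\Delta$ is invariant under adjoints. As $\widehat x\widehat P=\diag(xP,x^*P)$, we conclude that
\begin{equation}\label{eq_Kdet}
pK(r)=\log\Delta\big(1-\widehat x\widehat P/r\big).
\end{equation}

\smallskip\noindent\textbf{Step 2: evaluation.}
For $0<m<\min(p,\kappa)$, choose $a,b>0$ with $\Psi_x(a)=\Psi_P(b)=m$. Explicitly, $b^2=m/(p-m)$. Set
\begin{equation}\label{eq_r}
r=r(m)=\frac{m}{(1-m)\,ab},\qquad\text{so that}\qquad r^2=\frac{p-m}{1-m}\,q(m).
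\end{equation}
By Lemma \ref{lemma_free}, we may apply Lemma \ref{lemma_factor} to $X=a\widehat x$ and $Y=b\widehat P$. Together with \eqref{eq_Kdet}, it gives
\[
pK(r)=\log(1-m)+\tfrac12\varphi\big(\log(1+a^2h^2)\big)+\tfrac12\varphi\big(\log(1+b^2P)\big).
\]

\smallskip\noindent\textbf{Step 3: differentiation.}
The derivatives of the last two terms with respect to $\log a$ and $\log b$ are $\Psi_x(a)$ and $\Psi_P(b)$, both equal to $m$. (The differentiated integrands are bounded by $1$.) Therefore, as $m$ varies,
\[
p\,dK=-\frac{dm}{1-m}+m\,\frac{da}a+m\,\frac{db}b=-m\,\frac{dr}r .
\]
By \eqref{eq_r} and Lemma \ref{lemma_q}, $r'(m)<0$. Thus $K$ is differentiable at $r(m)$, and comparison with the right derivative of \eqref{eq_K} yields
\[
\mu_y\big(|z|>r(m)\big)=m/p,\qquad 0<m<\min(p,\kappa).
\]
If $\kappa\ge p$, this accounts for all the mass. If $\kappa<p$, then $r(m)\to0$ as $m\uparrow\kappa$, so the remaining mass $1-\kappa/p$ sits at the origin. In both cases \eqref{eq_r} shows that $\mu_y$ has profile
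\[
m\longmapsto p\,\frac{1-m}{1-pm}\,q(pm).
\]
Multiplying $y$ by $s$ multiplies the profile by $s^2$, which gives \eqref{eq_qs}. \qed

\subsection*{Proof of Theorem \ref{theo_limit}}

By Theorem \ref{theo_formula}, the Brown measure of $\sqrt s\,\pi_s(x)$ is the law of
\[
\Big(\frac{1-M}{1-M/s}\;q(M/s)\Big)^{1/2}e^{i\Theta}.
\]
Since $q(0+)=\varphi(|x|^2)=1$, this variable converges pointwise to $\sqrt{1-M}\,e^{i\Theta}$, which is uniform on the unit disc. \qed

\subsection*{Proof of Theorem \ref{theo_semigroup}}

Let $\nu$ be the symmetrized law of $|x|$. For small $a>0$, put $m=\Psi_x(a)$ and $g=a(1-m)$. As $a$ varies, $g$ takes all small positive values. By symmetry $G_\nu(i/a)=-ig$, so $R_\nu(-ig)=i/a-i/g=-im/g$. Thus
\begin{equation}\label{eq_R}
m=ig\,R_\nu(-ig),\qquad q(m)=\frac{m(1-m)}{g^2}.
\end{equation}
(For freely infinitely divisible $\nu$, this parametrization appears in \cite[Proposition 3.3]{kpz}.) No integrability was used, so \eqref{eq_R} applies to $x_s$ too. Passing from $x$ to $x_s$ at a fixed small $g$ multiplies the $R$-transform by $s$. It therefore replaces $m$ by $sm$, and $a$ by $a_s=g/(1-sm)\ge a$.

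It follows that $\Psi_{x_s}(a)\le\Psi_{x_s}(a_s)=s\Psi_x(a)$ for small $a$. Every affiliated $T$ satisfies
\begin{equation}\label{eq_log}
\varphi\big(\log(1+|T|^2)\big)=2\int_0^1\Psi_T(a)\,\frac{da}a ,
\end{equation}
so $\varphi(\log^+|x_s|)<\infty$.

Let $Q$ be the function \eqref{eq_q} formed from $x_s$. By Theorem \ref{theo_formula}, it is the profile of $\mu^{\boxplus s}$. For small $m$, \eqref{eq_R} gives
\[
Q(sm)=\frac{sm(1-sm)}{g^2}=s\,\frac{1-sm}{1-m}\,q(m)=q_s(sm).
\]
Each of $Q$ and $q_s$ is continuous on $(0,1)$, positive and real-analytic on an initial interval, and zero beyond it. They agree near $0$, hence on the shorter of the two intervals. By continuity the two intervals coincide, and $Q=q_s$. \qed

\subsection*{Proof of Theorem \ref{theo_stable}}

If $x=0$, then $\mu=\delta_0$ and both conditions fail. Let $x\neq0$ and put $f(m)=q(m)/(1-m)$, so that $q_s(m)=s(1-m)f(m/s)$. A dilation multiplies a profile by a positive constant. By Theorem \ref{theo_semigroup}, stability therefore means that there are constants $\lambda_k>0$ with
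\begin{equation}\label{eq_f}
f(m/k)=\lambda_kf(m),\qquad 0<m<1,\quad k=1,2,\dots
\end{equation}

Assume \eqref{eq_f}. Taking $k>1/\kappa$ shows that $f>0$ on $(0,1)$. Hence $\kappa=1$, and $E(m)=-mf'(m)/f(m)$ is continuous on $(0,1)$. Logarithmic differentiation of \eqref{eq_f} gives $E(m/k)=E(m)$. For integers $0<j<k$ we obtain
\[
E\Big(\frac jk\Big)=E\Big(\frac1{2k}\Big)=E\Big(\frac12\Big).
\]
So $E$ is a constant $\beta$, and $q(m)=c(1-m)m^{-\beta}$ with $c>0$. Since $q(0+)>0$, we have $\beta\ge0$, and $\mu$ is a dilation of $\mu_\beta$.

Conversely, if $\mu$ is a dilation of $\mu_\beta$, then $q(m)=c(1-m)m^{-\beta}$, and $q_s=s^{1+\beta}q$ for all $s\ge1$. By Theorem \ref{theo_semigroup}, $\mu$ is stable. By Theorem \ref{theo_formula}, the Brown measure of $s^{(1-\beta)/2}\pi_s(x)$ has profile $q$. \qed

\subsection*{Existence of stable Brown measures}

For completeness we check that no value of $\beta$ is vacuous, as was already shown in \cite{kt,kargin}. The theorems above do not depend on this.

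\begin{propo}
For every $\beta\ge0$, the measure $\mu_\beta$ is the Brown measure of an $R$-diagonal operator with a finite $\log^+$ moment.
\end{propo}

\begin{proof}
Let $\alpha=2/(1+\beta)\in(0,2]$. There is a symmetric probability measure $\nu$ with $R_\nu(-ig)=-ig^{\alpha-1}$ for small $g>0$, namely the symmetric free stable law of index $\alpha$ \cite[Section 7]{bv}. Take an $R$-diagonal $x$ such that $|x|$ has symmetrized law $\nu$. By \eqref{eq_R}, $m=g^\alpha\le a^\alpha$ for small $a$, so $x\in\cA^\Delta$ by \eqref{eq_log}. Also by \eqref{eq_R}, $q(m)=(1-m)m^{-\beta}$ near $0$. This extends to $(0,\kappa)$ by analyticity, and continuity of $q$ forces $\kappa=1$. Now apply Theorem \ref{theo_formula}.
\end{proof}

\end{document}
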